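# Limits on the Higher Identity Proofs Generated from CaTT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benjamin has translated the type theory CaTT of weak ω-categories into homotopy type theory, and used this to generate the Eckmann–Hilton cell, which encodes the Hopf map $\eta$. We ask which other homotopy classes arise in this way. In the simplicial model, two CaTT terms of the same type, evaluated in a space $Y$, form a sphere in $Y$. Suppose that the variables of the context have dimension at most $n$, where $n\ge2$, and that $\pi_i(Y)=0$ for $1<i<n$. We show that the $(n+1)$-spheres obtained are exactly the subgroup generated by composites with $\eta$, and that every higher sphere is a sum of Whitehead products precomposed with suspensions. Hence such contexts produce no stably nontrivial element of $\pi_k(S^n)$ for $k\ge n+2$. For $n=2$ the answer is complete and holds for every space: all the spheres of dimension at least $4$ are trivial. We deduce explicit identity proofs, built from the J rule alone, that are not generated from CaTT.

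## 1 Introduction

The type theory CaTT of Finster and Mimram [12] describes weak ω-categories. Benjamin [5] defines a translation of its terms into identity proofs in homotopy type theory (HoTT). His main example is the Eckmann–Hilton cell. Applied to two copies of the generating loop of $S^2$, this cell encodes the Hopf map $\eta\in\pi_3(S^2)$. So a directed calculus, which cannot invert the loop it is given, still produces a nontrivial homotopy class.

It is natural to ask whether this continues. Is there a CaTT term about 2-loops that encodes the generator of $\pi_4(S^2)$, or one about 4-loops that encodes the Hopf map $S^7\to S^4$? This article shows that the answer to both questions is no, whatever the type of the term and however many loops it uses.

**Contributions.** Two $k$-dimensional terms of the same type, once translated and evaluated in a space $Y$, are the hemispheres of a sphere in $Y$. Let $G^n_k(Y)\subseteq\pi_k(Y)$ be the set of classes obtained from contexts whose variables have dimension at most $n$. For $n\ge2$, and assuming $\pi_i(Y)=0$ for $1<i<n$, we prove the following (Theorem 9).

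- $G^n_{n+1}(Y)$ is the subgroup generated by the classes $\beta\circ\eta$ with $\beta\in\pi_n(Y)$.
- For $k\ge n+2$, every element of $G^n_k(Y)$ is a sum of classes $[\beta,\gamma]\circ\Sigma^n\alpha$, with $\beta,\gamma\in\pi_n(Y)$ and $\alpha\in\pi_{k-n}(S^{n-1})$.

The second bound is zero if $n=2$, if $k\le 2n-2$, or if $Y$ is an H-space, so the answer is then complete. For $n=2$ the assumption on $Y$ is empty. For $Y=S^n$, the only nonzero stable class of positive degree that is generated is $\eta$. We do not determine whether the Whitehead products allowed by the bound occur when $n\ge3$.

**Related works.** Baez and Dolan [1] predicted that free degenerate higher groupoids are described by configuration spaces. Batanin [4] related higher operads to the little cubes operads, and Gurski [13] used the asphericity of planar configuration spaces to prove coherence for braided monoidal bicategories. Our argument follows this circle of ideas. It needs only a map from terms to configurations, which we construct directly.

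The directed maps of Section 3 are a variant, with little intervals, of Trimble's reparametrisations. Cheng [9] relates the latter to Batanin's fundamental ω-groupoid [3]. The map from configurations to loop spaces is that of May [16] and Segal [18], and its relation to Whitehead products is classical [10]. The link between Eckmann–Hilton and $\eta$ is also known, and was studied in HoTT by Baker [2]. Higher Eckmann–Hilton cells were built in CaTT by Benjamin, Markakis, Offord, Sarti and Vicary [7].

Uemura [19] asks which homotopy classes are definable without univalence or higher inductive types, and a recent preprint [17] proves the homotopy hypothesis for Grothendieck ω-groupoids. Both concern theories with inverses, and we use neither. We know of no earlier bound on the classes reached by the translation of CaTT.

**Overview of the paper.** Section 2 recalls the translation and shows that the generated classes do not depend on how coherences are interpreted. Section 3 uses this freedom to interpret them by directed maps. Section 4 shows that directed maps act on configurations of boxes. The main theorem is proved in Section 5 and applied in Section 6. Two inductions are deferred to the appendices. For classical facts about Whitehead products and low homotopy groups, we refer to [20].

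## 2 Overview of the translation and its semantics

### 2.1 Notations for CaTT

We follow the presentation of [5]. Types are $\star$ and $u\to v$. Terms are variables or have the form $\mathrm{coh}_{P,A}[\gamma]$, where $P$ is a ps-context and $A$ is an arrow type in $P$. The type $A$ contains only smaller coherences, so we may argue by induction on coherences.

A term of type $A$ has dimension $\dim A+1$. The dimension of a context is the largest dimension of its variables. We write $\mathrm{id}_u$ for identities, and $*_p$ for binary composition or whiskering along a $p$-cell, in diagrammatic order. The *loop contexts* are
$$L^n_r=(x:\star,\ a_1,\dots,a_r:\mathrm{id}^{n-1}_x\to\mathrm{id}^{n-1}_x).$$

A ps-context is a globular set of the form $P=[P_1,\dots,P_r]$ with $r\ge0$. Its objects are $0,\dots,r$, and its cells from $i-1$ to $i$ form the ps-context $P_i$, shifted up by one dimension.

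The free strict ω-category $P^*$ has the following description [8]. It has the objects of $P$. For $k\ge1$, a $k$-cell is a tuple $(p,q;(c_i)_{p<i\le q})$, where $p\le q$ are objects and $c_i$ is a $(k-1)$-cell of $P_i^*$. Its source and target are $p$ and $q$ if $k=1$, and are computed componentwise otherwise. A strict functor $Q^*\to P^*$ consists of objects $o_0\le o_1\le\cdots$ of $P$ and functors $\sigma_j:Q_i^*\to P_j^*$ for $o_{i-1}<j\le o_i$. It acts by
$$(p,q;(c_i))\mapsto(o_p,o_q;(\sigma_jc_i)).\tag{1}$$
Strict ω-categories are models of CaTT [6, 15]. In particular, every term in $P$ has a *strict value* in $P^*$, compatibly with sources, targets and substitution.

The translation $[\![-]\!]$ sends $\star$ to a type $B$, and arrow types to identity types. It sends a coherence to a sequence of based path inductions ending in an iterated reflexivity. We use only two of its properties [5, Section 5]:

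- It preserves typing and commutes with substitution.
- A translated coherence, applied to iterated reflexivities on a point, computes to an iterated reflexivity on that point.

### 2.2 Semantics in spaces

Let $I=[0,1]$, and let $UX$ be the unreduced suspension of $X$, a quotient of $I\times X$. Let $D^0$ be a point and $D^k=UD^{k-1}$. Thus $D^k$ is a quotient of $I^k$, and its source and target are obtained by setting the last coordinate to $0$ and to $1$. A *$k$-cell* of a space $Y$ is a map $D^k\to Y$.

The realisation $|P|$ of a ps-context consists of the spaces $U|P_i|$ glued end to end, and is contractible. We write $(s,y)_i$ for the points of $U|P_i|$.

Let $\mathrm{Map}(X,Y)$ be the simplicial set of maps $X\times|\Delta^\bullet|\to Y$. In the simplicial model of HoTT [14], identity types are fibrewise path objects and reflexivities are constant paths. If we interpret $B$ as $\mathrm{Sing}\,Y$, the $k$-th iterated identity type is therefore the Kan fibration
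$$\mathrm{Map}(D^k,Y)\to\mathrm{Map}(\partial D^k,Y).\tag{2}$$

For a simplicial set $T$, a *$T$-structure* on $Y$ assigns to each coherence $c=\mathrm{coh}_{P,A}$ of dimension $k$ a map
$$F_c:T\times\mathrm{Map}(|P|,Y)\to\mathrm{Map}(D^k,Y),$$
subject to two conditions:

- Its restriction to $\partial D^k$ is the value of $A$, computed from the maps assigned to smaller coherences.
- On $T\times\mathrm{Sing}\,Y$, it sends constant maps to the corresponding constant maps.

A $T$-structure interprets a context $\Gamma$ as a simplicial set $V(\Gamma)$. We put $V(\varnothing)=T$, and $V(\Gamma,z:A)$ is the pullback of (2) along the value of $A$. Variables are evaluated by projection, and $c[\gamma]$ by applying $F_c$ to the values of $\gamma$. The map $V(\Gamma)\to T$ is a Kan fibration.

When $T=\Delta^0$ we speak of a *structure*, and call the vertices of $V(\Gamma)$ *valuations*. The two properties above say that the translation defines a structure on every space.

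### 2.3 Generated classes

Let $\Gamma\vdash t,t':A$ be terms of dimension $k$, and let $\rho$ be a valuation in $Y$. Their values have the same boundary, so they form a sphere
$$\delta_\rho(t,t'):\partial D^{k+1}\to Y.$$
This sphere is null-homotopic exactly when the two values are joined by a $(k+1)$-cell. For the structure given by the translation, this holds whenever HoTT proves $[\![t]\!]=[\![t']\!]$.

For a pointed space $Y$, we define $G^n_k(Y)$ to be the set of classes in $\pi_k(Y)$ that are freely homotopic to some $\delta_\rho(t,t')$ with $\dim\Gamma\le n$, for the structure given by the translation. The next lemma shows that any other structure gives the same set.

**Lemma 1.** *Let $F^0,F^1$ be structures on $Y$, and let $\rho_0$ be an $F^0$-valuation of $\Gamma$. There is an $F^1$-valuation $\rho_1$ such that $\delta_{\rho_0}(t,t')$ and $\delta_{\rho_1}(t,t')$ are freely homotopic for all $\Gamma\vdash t,t':A$. If $\Gamma$ is a loop context, one may take $\rho_1=\rho_0$.*

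*Proof.* We construct a $\Delta^1$-structure with ends $F^0$ and $F^1$, by induction on coherences. Let $c=\mathrm{coh}_{P,A}$ and $M=\mathrm{Map}(|P|,Y)$. The map $F_c$ is prescribed on
$$(\partial\Delta^1\times M)\cup(\Delta^1\times\mathrm{Sing}\,Y)\ \subseteq\ \Delta^1\times M.$$
The two prescriptions agree on the overlap, since $F^0$ and $F^1$ preserve constants. They lie over the value of $A$ by induction. As $|P|$ is contractible, $\mathrm{Sing}\,Y\to M$ is a trivial cofibration, and hence so is the displayed inclusion. We obtain $F_c$ by lifting against (2).

The fibration $V(\Gamma)\to\Delta^1$ now has a section starting at $\rho_0$. Let $\rho_1$ be its other end. Evaluating $t$ and $t'$ along the section gives the homotopy. In a loop context, the boundaries of the variables evaluate to constant maps, so the constant section will do. ∎

## 3 Translation of CaTT terms into directed maps

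Let $C(m)$ be the space of $m$-tuples of strictly increasing affine maps $e_i:I\to I$ with $e_i(1)\le e_{i+1}(0)$. It is nonempty and convex.

We define the *directed $k$-cells* $\varphi:D^k\to|P|$ of a ps-context, together with their *shapes* in $P^*$, by induction on $k$. A directed $0$-cell is an object, and is its own shape. For $k\ge1$, a directed $k$-cell is given by

- objects $p\le q$,
- a continuous map $e=(e_i)_{p<i\le q}:D^{k-1}\to C(q-p)$,
- a directed $(k-1)$-cell $\varphi_i$ of $P_i$ for each $p<i\le q$.

The associated map satisfies
$$\varphi\big(e_i(y)(s),\,y\big)=\big(s,\varphi_i(y)\big)_i .$$
Before, between and after these intervals, it is constant at the objects $p,\dots,q$ in turn. Its shape is $(p,q;(c_i))$, where $c_i$ is the shape of $\varphi_i$.

The map $\varphi$ determines the data. Indeed, $p$ and $q$ are the images of the poles, and the interior of the $i$-th interval is where $\varphi(-,y)$ lies strictly between $i-1$ and $i$. For $k\ge2$, the source and target of $\varphi$ are obtained by restricting $e$ and the $\varphi_i$. By induction on $k$, the cells of $P$ are directed, and a directed $k$-cell lands in the $k$-skeleton of $|P|$.

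**Lemma 2.**

1. *Let $\varphi,\psi$ be parallel directed $(k-1)$-cells of $P$, and let $c$ be a $k$-cell of $P^*$ from the shape of $\varphi$ to that of $\psi$. There is a directed $k$-cell of shape $c$ from $\varphi$ to $\psi$.*
2. *Let $\sigma:|Q|\to|P|$ send each cell of $Q$ to a directed cell. Then $\sigma\varphi$ is directed for every directed cell $\varphi$ of $Q$. Its shape is the image of that of $\varphi$ under the functor $Q^*\to P^*$ given by the shapes of $\sigma$.*

*Proof.* Both parts are inductions on the dimension, given in Appendix A. ∎

**Proposition 3.** *One can choose a directed cell $\varphi_c$ of $P$ for every coherence $c=\mathrm{coh}_{P,A}$, so that precomposition with the $\varphi_c$ is a structure on every space.*

*Proof.* Let $A=u\to v$, and suppose that the choice has been made for smaller coherences. Evaluate $u$ and $v$ in the space $|P|$, sending each variable to its own cell. By Lemma 2(2) and induction on terms, their values are parallel directed cells whose shapes are their strict values. The strict value of $c$ goes from the first shape to the second. So Lemma 2(1) gives a directed cell $\varphi_c$ with this shape and the required boundary.

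In any space, $u$ and $v$ are evaluated by precomposition with their values in $|P|$, so the boundary condition holds. Precomposition also preserves constant maps. ∎

We call this the *directed structure*. It is natural for continuous maps.

Any directed cell with the right boundary and shape can serve as $\varphi_c$, and we fix a few choices. Identities are constant homotopies. The operations $*_p$ are concatenation in coordinate $p+1$. For $a:f\to f'$ and $b:g\to g'$, the interchanger
$$\chi(a,b):(a*_0g)*_1(f'*_0b)\to(f*_0b)*_1(a*_0g')$$
slides $a$ upwards in the left half of the square and $b$ downwards in the right half.

## 4 Translation of CaTT terms into configurations

Fix $n\ge2$, and let $W=\bigvee_{\ell\in\Lambda}I^n/\partial I^n$ be a wedge of $n$-spheres.

### 4.1 Boxes and positive cells

A *box* is a map $b:I^n\to I^n$ of the form
$$b(x)_i=\lambda_i(x_{i+1},\dots,x_n)\,x_i+\mu_i(x_{i+1},\dots,x_n),$$
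with $\lambda_i,\mu_i$ continuous and $\lambda_i>0$. Boxes are embeddings, and are closed under composition and convex combination. The *interior* of a box is the image of the open cube, and its *centre* is the image of $(\frac12,\dots,\frac12)$.

Let $E(m)$ be the space of $m$-tuples of boxes with disjoint interiors, with the uniform metric. The tuples whose coefficients are constant form the space $\mathcal C_n(m)$ of little $n$-cubes. Put
$$E=\coprod_{m\ge0}\big(E(m)\times\Lambda^m\big)/\mathfrak S_m .$$
The *collapse map* $\kappa:E\to\Omega^nW$ sends a configuration to the following loop. If $b$ is one of its boxes, labelled $\ell$, then $b(x)$ goes to the point $x$ of the $\ell$-th sphere. All other points go to the base point.

The map $\kappa$ is continuous (Appendix B). It is injective, because the interiors of the boxes are the components of the preimage of $W\setminus\{*\}$.

For $k\ge n$, we view $D^k$ as a quotient of $I^n\times D^{k-n}$. A $k$-cell $f$ of $W$ is *positive* if either $k<n$ and $f$ is constant at the base point, or $k\ge n$ and
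$$f(z,w)=\kappa(\hat f(w))(z)$$
for some continuous $\hat f:D^{k-n}\to E$. Such an $\hat f$ is unique. The source and target of a positive cell are positive, and for $k>n$ they correspond to the source and target of $\hat f$.

**Lemma 4.** *If $\sigma:|P|\to W$ sends each cell of $P$ to a positive cell, then $\sigma\varphi$ is positive for every directed cell $\varphi$ of $P$.*

*Proof.* The first $n$ levels of intervals of $\varphi$ assemble into boxes, into which we insert the boxes given by $\sigma$. The complete proof is in Appendix B. ∎

### 4.2 Spheres of configurations

We multiply in $\Omega^nW$ by concatenation in the last coordinate. Let $j\ge1$ and $g:\partial D^{j+1}\to\Omega^nW$. Translating $g$ to the identity component gives a class
$$\langle g\rangle\in\pi_j(\Omega^nW)=\pi_{n+j}(W),$$
which is additive for pointwise products. We also have a sphere $g^\flat:\partial D^{n+j+1}\to W$, defined by $g^\flat(z,w)=g(w)(z)$.

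**Lemma 5.** *The class of $g^\flat$ is $\pm\langle g\rangle$, with a sign independent of $g$.*

*Proof.* Up to homotopy, $g=g_0\cdot c$, where $g_0$ is a based representative of $\langle g\rangle$ and $c$ is a constant family. Then $g^\flat$ is the composite of a fixed map $S^{n+j}\to S^{n+j}\vee S^n$ with $(g_0,c)$. The first projection of the fixed map has degree $\pm1$. The second does not depend on $w$, so it extends over $D^{n+j+1}$. Since $n\ge2$, these two projections determine an element of $\pi_{n+j}(S^{n+j}\vee S^n)$. ∎

**Lemma 6.** *Every map from a sphere to $E$ is homotopic, with the centres fixed, to a family of little cubes.*

*Proof.* By compactness, there is an $\varepsilon>0$ such that the closed cubes of side $\varepsilon$ around the centres are always disjoint and contained in $I^n$. Precompose all boxes with the homothety about the centre of $I^n$, decreasing its ratio until each box lies in its cube. By compactness again, one ratio works for the whole family. Then interpolate linearly between each box and the affine parametrisation of its cube. ∎

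**Proposition 7.** *For $j\ge2$ and $g:S^j\to E$, the class $\langle\kappa g\rangle$ is a sum of classes $[\beta,\gamma]\circ\Sigma^n\alpha$, with $\beta,\gamma\in\pi_n(W)$ and $\alpha\in\pi_j(S^{n-1})$.*

*Proof.* Since $S^j$ is simply connected, the boxes can be numbered continuously. By Lemma 6, we may then assume that $g$ is a map to $\mathcal C_n(m)$, with fixed labels. By naturality in $W$, we may assume that $W$ is a wedge of $m$ spheres $\iota_1,\dots,\iota_m$, one for each cube.

The space $\mathcal C_n(m)$ is homotopy equivalent to the space $F_m$ of $m$ distinct ordered points of $\mathbb R^n$ [16, Theorem 4.8]. The projection $F_q\to F_{q-1}$ is a fibre bundle with a section, whose fibre is equivalent to a finite wedge of $(n-1)$-spheres [11]. So $\pi_j(\mathcal C_n(m))$ is generated by composites
$$S^j\xrightarrow{\ \alpha\ }\bigvee\nolimits_pS^{n-1}\xrightarrow{\ (A_p)\ }\mathcal C_n(m).$$
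As $g\mapsto\langle\kappa g\rangle$ is a homomorphism, it suffices to treat such a composite.

A based map from a finite wedge to an H-space extends over the product. Writing $\alpha_p\in\pi_j(S^{n-1})$ for the projections of $\alpha$, we get
$$\langle\kappa g\rangle=\sum\nolimits_p\langle\kappa A_p\rangle\circ\Sigma^n\alpha_p .$$

Projecting $W$ onto one of its spheres amounts to forgetting all cubes but one, and $\mathcal C_n(1)$ is contractible. So every such projection kills $\langle\kappa A_p\rangle\in\pi_{2n-1}(W)$. By Hilton's theorem [20], the common kernel of these projections on $\pi_{2n-1}(W)$ is generated by the products $[\iota_a,\iota_b]$ with $a<b$. We conclude because precomposition with a suspension is additive. ∎

## 5 The classes generated by the translation

We first show that the Eckmann–Hilton cell produces the expected classes.

**Proposition 8.** *Let $n\ge2$.*

1. *There is a term $L^n_1\vdash h:u\to u$ of dimension $n+1$ such that, whenever the loop is evaluated at a representative of $\beta\in\pi_n(Y)$, the sphere $\delta(h,\mathrm{id}_u)$ is freely homotopic to $\pm\beta\circ\eta$.*
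2. *For every pointed space $Y$, the set $G^n_{n+1}(Y)$ contains the subgroup generated by the classes $\beta\circ\eta$.*

*Proof.* By Lemma 1 we may use the directed structure. By naturality, it suffices to evaluate $L^n_r$ in a wedge of $r$ spheres, sending $a_i$ to $\iota_i$. All terms then have positive values, by Lemma 4.

A loop in which two little cubes with the same label are exchanged by a half-turn has class $\pm\eta$. Indeed, for $n=2$ the preimages of two nearby points are parallel copies of a closed braid with one crossing, so the Hopf invariant is $\pm1$. The general case follows by suspension. By Lemmas 5 and 6, part (1) thus asks for a term $h$ whose value has two boxes, with centres performing a half-turn.

For $n\ge3$, there is a term $a_1*_{n-1}a_2\to a_2*_{n-1}a_1$ in $L^n_2$ [7]. Its value exchanges the two boxes, as their labels show. Let $h$ be obtained by identifying $a_1$ and $a_2$. The space of unordered pairs of distinct points of $\mathbb R^n$ has fundamental group $\mathbb Z/2$, so the centres perform a half-turn up to homotopy. Part (2) follows, because $\beta\mapsto\beta\circ\eta$ is additive for $n\ge3$.

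For $n=2$, write $a=a_1$ and $e=\mathrm{id}_x$. Let $r_f:f*_0\mathrm{id}\to f$ and $l_f:\mathrm{id}*_0f\to f$ be the unitors, and let $\bar r_f,\bar l_f$ be the coherences in the opposite direction. Consider the composite
$$m:\ a*_0e\ \to\ (r_e*_1a)*_1\bar r_e\ \to\ (l_e*_1a)*_1\bar l_e\ \to\ e*_0a .$$
The outer steps are instances of coherences on the 2-disc. The middle step is built from the coherences $r_e\to l_e$ and $\bar r_e\to\bar l_e$ on the point. Reversing these steps gives $\bar m:e*_0a\to a*_0e$. We define
$$u=(a*_0e)*_1(e*_0a),\qquad h=\chi(a,a)*_2(\bar m*_1m).$$

The value of $u$ has one box in the lower left quarter and one in the upper right. During $\chi$, the first box stays to the left of the second, and ends above it. During $\bar m*_1m$, it stays above the second, and ends to its right. This is a half-turn, which proves (1).

For (2), work in $L^2_r$ and let $(t_i,t_i')$ be either $(h,\mathrm{id}_u)$ or $(\mathrm{id}_u,h)$, applied to $a_i$. The terms $t_1*_1\dots*_1t_r$ and $t'_1*_1\dots*_1t'_r$ have the same type. Their family of loops is the pointwise product of those of the pairs $(t_i,t'_i)$. By Lemma 5, its class is $\sum_i\pm\,\iota_i\circ\eta$, and all choices of signs occur. ∎

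**Theorem 9.** *Let $n\ge2$, and let $Y$ be a pointed space with $\pi_i(Y)=0$ for $1<i<n$.*

1. *$G^n_{n+1}(Y)$ is the subgroup generated by the classes $\beta\circ\eta$ with $\beta\in\pi_n(Y)$.*
2. *For $k\ge n+2$, every element of $G^n_k(Y)$ is a sum of classes $[\beta,\gamma]\circ\Sigma^n\alpha$, with $\beta,\gamma\in\pi_n(Y)$ and $\alpha\in\pi_{k-n}(S^{n-1})$. In particular $G^n_k(Y)=0$ if $n=2$, if $k\le2n-2$, or if $Y$ is an H-space.*

*Proof.* By Lemma 1 we may use the directed structure. Let $\dim\Gamma\le n$, let $\Gamma\vdash t,t':A$ have dimension $k\ge n+1$, and let $\rho$ be a valuation for which $\delta_\rho(t,t')$ lies in the component of the base point.

We build a space $K$ with a valuation $\rho_0$, by induction on $\Gamma$. For each variable, we attach a disc along the value of its type, and send the variable to this disc. Since directed $d$-cells land in $d$-skeleta, a term of dimension $d$ has its value in the union of the discs of dimension at most $d$. So $K$ is a CW complex of dimension at most $n$. By naturality, $\rho$ is the image of $\rho_0$ under a map $K\to Y$.

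Let $X$ be the universal cover of the component of $K$ that contains $\delta_{\rho_0}(t,t')$, and let $\tilde\delta$ be a lift of this sphere. Consider the quotient by the $(n-1)$-skeleton,
$$q:X\to W=X/X^{n-1}.$$
The lifted characteristic maps identify $W$ with a wedge of copies of $I^n/\partial I^n$.

We claim that if $\tilde s$ is any lift to $X$ of the value of a term, then $q\tilde s$ is positive. We argue by induction on the term.

- For a variable of dimension less than $n$, the cell $q\tilde s$ is constant.
- For a variable of dimension $n$, it is the collapse of the identity box.
- The value of $c[\gamma]$ is $\sigma\varphi_c$, where $\sigma:|P|\to K$ is the value of $\gamma$. As $|P|$ is contractible, $\tilde s=\tilde\sigma\varphi_c$ for some lift $\tilde\sigma$ of $\sigma$. By induction, $q\tilde\sigma$ sends the cells of $P$ to positive cells, and Lemma 4 applies.

The two hemispheres of $q\tilde\delta$ are therefore positive. Their families of configurations agree on the equator, by uniqueness. Hence $q\tilde\delta=(\kappa g)^\flat$ for a map $g:S^{k-n}\to E$.

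Next, the map $X\to Y$ is null-homotopic on $X^{n-1}$. This holds on the 1-skeleton because $X$ is simply connected. If the map has been made constant on $X^{i-1}$, with $1<i<n$, then on $X^i$ it factors through a wedge of $i$-spheres, and $\pi_i(Y)=0$. So $X\to Y$ is homotopic to $fq$ for a based map $f:W\to Y$. By Lemma 5, $\delta_\rho(t,t')$ is freely homotopic to $\pm f_*\langle\kappa g\rangle$.

The subgroups in the statement are stable under the action of $\pi_1(Y)$, so it suffices to show that they contain this class. For $k\ge n+2$ this is Proposition 7. For $k=n+1$ it holds because $\pi_{n+1}(W)$ is generated by composites with $\eta$, and the reverse inclusion is Proposition 8.

Finally, let $k\ge n+2$. Then $\pi_{k-n}(S^{n-1})=0$ if $n=2$ or $k\le2n-2$, and Whitehead products vanish in an H-space. ∎

## 6 Consequences for proof generation

### 6.1 Spheres and two-dimensional contexts

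**Corollary 10.** *Let $n\ge2$. Then $G^n_{n+1}(S^n)=\pi_{n+1}(S^n)$. For $k\ge n+2$, every element of $G^n_k(S^n)$ has the form $[\iota_n,\iota_n]\circ\Sigma^n\alpha$, where $\iota_n$ is the identity of $S^n$. Such an element vanishes after one suspension, and is itself zero if $n\in\{2,3,7\}$.*

*Proof.* Apply Theorem 9. The Whitehead product is bilinear, and so is composition with a suspension. The suspension of a Whitehead product is zero, and $S^3$ and $S^7$ are H-spaces. ∎

The Hopf maps $S^7\to S^4$ and $S^{15}\to S^8$ are stably nontrivial. So they are not generated from contexts of dimension at most $4$ and at most $8$ respectively.

For $n=2$, the theorem makes no assumption on $Y$, and gives a form of proof irrelevance.

**Corollary 11.** *Let $\Gamma$ have dimension at most $2$, and let $\Gamma\vdash t,t':A$ have dimension at least $4$. At every valuation in every space, the values of $[\![t]\!]$ and $[\![t']\!]$ are homotopic relative to their boundary.* ∎

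### 6.2 Example: iterating the Eckmann–Hilton cell

HoTT does not share this irrelevance, even without univalence or higher inductive types.

**Corollary 12.** *For every term $L^2_1\vdash t:A$ of dimension $4$, there is a HoTT term of type $[\![A]\!]$ in context $[\![L^2_1]\!]$, built from reflexivity and J, that is not provably equal to $[\![t']\!]$ for any $L^2_1\vdash t':A$.*

*Proof.* Let $p$ be a $k$-dimensional identity proof with initial point $x$. By path induction on $p$ and on its iterated sources, we define a map $\omega\mapsto p+\omega$ from $\Omega^k(B,x)$ to the type of $p$, and a map $p'\mapsto p'-p$ in the other direction. Both are the identity when $p$ is the iterated reflexivity on $x$.

In the simplicial model, the sphere formed by $p+\omega$ and $p$ is freely homotopic to $\pm\omega$. Likewise, the sphere formed by $p'$ and $p$ is freely homotopic to $\pm(p'-p)$. To see this, deform $p$ to a constant cell and carry $\omega$ or $p'$ along by path lifting. For constant $p$, both statements are immediate.

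With $h$ as in Proposition 8, define
$$\vartheta_B:\Omega^2(B,x)\to\Omega^3(B,x),\qquad\vartheta_B(a)=[\![h]\!]-[\![\mathrm{id}_u]\!].$$
In the model, $\vartheta_B(a)$ represents $\pm a\circ\eta$ up to free homotopy. The definition can be repeated for the type $\Omega B=\mathrm{Id}_B(x,x)$, which is interpreted as $\mathrm{Sing}\,\Omega Y$. We put
$$\omega=\vartheta_{\Omega B}(\vartheta_B(a)):\Omega^4(B,x).$$
When $Y=S^2$ and $a$ is the generator, $\omega$ represents $\eta\circ\Sigma\eta$, the nonzero element of $\pi_4(S^2)$.

If $[\![t]\!]+\omega$ were provably equal to $[\![t']\!]$, then $\delta(t',t)$ would be this nonzero element. This contradicts Corollary 11. ∎

The term $\omega$ uses the Eckmann–Hilton cell twice, with a cancellation in between that is performed in HoTT. The corollary shows that no choice of 4-dimensional type in $L^2_1$ lets CaTT avoid that step.

**Remark.** Our results concern a single use of the translation, in a context of bounded dimension. A cell built in HoTT can be fed back as the value of a variable of higher dimension, and Proposition 8 then gives $\eta\circ\Sigma\eta\in G^3_4(S^2)$. Also, Corollary 11 is a statement about the simplicial model, and we do not claim that the equality is provable in HoTT. Finally, we expect the bound in Theorem 9(2) to be attained for $n\ge3$, but we have not proved it.

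## A Proofs of Section 3

*Proof of Lemma 2(1).* Write $c=(p,q;(c_i))$. If $k=1$, take the objects $c_i$ as components, together with any element of $C(q-p)$.

If $k\ge2$, both $\varphi$ and $\psi$ have endpoints $p,q$. Their components $\varphi_i,\psi_i$ are parallel, and their shapes are the source and target of $c_i$. By induction they are joined by a directed cell of shape $c_i$. The interval maps of $\varphi$ and $\psi$ agree on $\partial D^{k-2}$, so they define a map $\partial D^{k-1}\to C(q-p)$. It extends to $D^{k-1}$ by convexity. These data form the required cell. ∎

*Proof of Lemma 2(2).* We use induction on the dimension of $\varphi$, the case of objects being immediate. Let $o_i$ be the image of the object $i$ of $Q$.

A $d$-cell of $Q_i$ is a $(d+1)$-cell of $Q$, so $\sigma$ sends it to a directed cell with endpoints $o_{i-1}\le o_i$. The data of these directed cells are compatible with sources and targets. They therefore glue to maps
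$$e^i:|Q_i|\to C(o_i-o_{i-1}),\qquad\sigma_j:|Q_i|\to|P_j|\quad(o_{i-1}<j\le o_i).$$
Each $\sigma_j$ sends cells to directed cells, and
$$\sigma\big((e^i_j(y)(s),y)_i\big)=(s,\sigma_j(y))_j .$$

Let $\varphi$ have data $p,q,e,(\varphi_i)$. By this formula, $\sigma\varphi$ is the map associated with the endpoints $o_p,o_q$, the intervals
$$y\mapsto e_i(y)\circ e^i_j(\varphi_i(y))\qquad(p<i\le q,\ \ o_{i-1}<j\le o_i),$$
and the components $\sigma_j\varphi_i$. The intervals are affine, continuous in $y$ and correctly ordered. The components are directed by induction. The statement on shapes follows by induction from (1). ∎

## B Proofs of Section 4

*Continuity of $\kappa$.* Fix the labels, and let $(b^\nu,z^\nu)\to(b,z)$ in $E(m)\times I^n$. Suppose that $z=b_p(x)$ with $x$ in the open cube. Solving the triangular equations from the last coordinate to the first gives $z^\nu=b^\nu_p(x^\nu)$ for large $\nu$, with $x^\nu\to x$. This also shows that interiors are open.

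Suppose instead that $z$ lies in no interior. If $z^\nu=b^\nu_p(x^\nu)$ along a subsequence, then every limit point $x$ of $(x^\nu)$ satisfies $b_p(x)=z$, and so lies in $\partial I^n$. In both cases $\kappa(b^\nu)(z^\nu)\to\kappa(b)(z)$. ∎

*Proof of Lemma 4.* Let $\varphi$ have dimension $k$. The map $\sigma$ is constant on the $(n-1)$-skeleton of $|P|$. This settles the case $k<n$, so we assume $k\ge n$.

For a sequence $v=(i_1,\dots,i_n)$, put $P_v=(\cdots(P_{i_1})\cdots)_{i_n}$ when this is defined. Iterating the notation $(s,y)_i$ gives points $(x,y)_v\in|P|$, for $x\in I^n$ and $y\in|P_v|$.

We claim the following, for all $0\le n\le k$. There are a set $N$ of such sequences and, for $v\in N$, boxes $b_v(w)$ and points $\psi_v(w)\in|P_v|$ depending continuously on $w\in D^{k-n}$, such that:

- (a) for each $w$, the boxes $b_v(w)$ have disjoint interiors;
- (b) $\varphi(b_v(w)(x),w)=(x,\psi_v(w))_v$;
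- (c) if $z$ lies in none of these interiors, then $\varphi(z,w)$ lies in the $(n-1)$-skeleton.

We prove the claim by induction on $n$. For $n=0$, take the empty sequence, the unique box of the point $I^0$, and $\psi=\varphi$. Condition (c) is vacuous.

For $n\ge1$, let $\varphi$ have data $p,q,e,(\varphi_i)$. The claim for $n-1$, applied to $\varphi_i$, gives $N_i$, $b^i_v$ and $\psi^i_v$. Let $N$ consist of the sequences $iv$ with $p<i\le q$ and $v\in N_i$. Put $\psi_{iv}=\psi^i_v$ and
$$b_{iv}(w)(x_1,x')=\Big(e_i\big(b^i_v(w)(x'),w\big)(x_1),\ \ b^i_v(w)(x')\Big).$$
This is a box, and (b) follows from the definition of $\varphi$.

A point $(z_1,z')$ lies in the interior of $b_{iv}(w)$ exactly when $z_1$ lies in the interior of the interval $e_i(z',w)$ and $z'$ lies in the interior of $b^i_v(w)$. This gives (a).

For (c), there are two cases. If $z_1$ lies in the interior of no interval, then $\varphi(z,w)$ is an object. If it lies in the interior of the $i$-th interval, then $\varphi_i(z',w)$ lies in the $(n-2)$-skeleton of $|P_i|$ by induction. So $\varphi(z,w)$ lies in the $(n-1)$-skeleton of $|P|$. This proves the claim.

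A $d$-cell of $P_v$ is an $(n+d)$-cell of $P$, and its image under $\sigma$ is given by a family $D^d\to E$. By uniqueness, these families glue to a map $\hat\sigma_v:|P_v|\to E$ with
$$\sigma\big((x,y)_v\big)=\kappa(\hat\sigma_v(y))(x).$$
Let $\hat f(w)$ consist of the boxes $b_v(w)\circ b$, where $v\in N$ and $b$ ranges over the boxes of $\hat\sigma_v(\psi_v(w))$, each keeping its label. By (a) this is a configuration, and it depends continuously on $w$. By (b) and (c), $\sigma\varphi(z,w)=\kappa(\hat f(w))(z)$. Hence $\sigma\varphi$ is positive. ∎
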